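# A SHORT PROOF OF A STRONG CONVERGENCE THEOREM FOR MAXIMAL MONOTONE OPERATORS IN A BANACH SPACE

Claude

*Autonomous unpublished manuscript*

We give a short proof of Kohsaka and Takahashi's strong convergence theorem for a modified proximal point algorithm with resolvent parameters tending to infinity. The proof rests on one inequality between consecutive resolvent values. It uses no continuity property of the duality mapping or of its inverse. It covers smooth and uniformly convex Banach spaces, as in the original theorem, and more generally reflexive, smooth, and locally uniformly convex ones.

## 1. Introduction

Consider the inclusion

$$0\in Tv, \tag{1.1}$$

where $T\subset E\times E^*$ is a maximal monotone operator on a real Banach space $E$. Convex minimization problems and monotone variational inequalities can both be written in this form.

In a Hilbert space, the proximal point algorithm $x_{n+1}=(I+r_nT)^{-1}x_n$ of Martinet [9] and Rockafellar [13] converges weakly to a solution of (1.1), provided that one exists and $\liminf_n r_n>0$. Kamimura and Takahashi [4] obtained strong convergence by letting $r_n\to\infty$ and suitably averaging each step with the initial point. In 2004, Kohsaka and Takahashi carried this result over to Banach spaces. The notation is explained in Section 2.

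**Theorem 1.1** (Kohsaka and Takahashi [7, Theorem 3.3]). *Suppose that $E$ is smooth and uniformly convex and that $T\subset E\times E^*$ is maximal monotone with $T^{-1}0\ne\emptyset$. Take $\alpha_n\in[0,1]$ and $r_n>0$ such that*

$$\alpha_n\to0,\qquad \sum_{n=1}^\infty\alpha_n=\infty,\qquad r_n\to\infty. \tag{1.2}$$

*Then, for every $x\in E$, the iterates*

$$x_1=x,\qquad x_{n+1}=J^{-1}\bigl(\alpha_nJx+(1-\alpha_n)JJ_{r_n}x_n\bigr)\quad(n=1,2,\dots) \tag{1.3}$$

*converge in norm to the generalized projection $P_{T^{-1}0}(x)$.*

The proof in [7] estimates $\phi(p,x_n)$, where $p=P_{T^{-1}0}(x)$. Besides an inequality for resolvents [7, Lemma 3.1], it relies on three tools:

1. a subgradient inequality for an auxiliary function on $E\times E^*$ [7, Lemma 3.2], which produces the error term $\langle x_{n+1}-p,Jx-Jp\rangle$;
2. the uniform smoothness of $E^*$ and the resulting uniform continuity of $J^{-1}$ on bounded sets, which allow $x_{n+1}$ to be replaced by $y_n=J_{r_n}x_n$ in that term;
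3. the variational characterization of the generalized projection [7, Lemma 2.3], which gives the sign of that term in the limit.

Later, Aoyama, Kimura, and Kohsaka [2] weakened $r_n\to\infty$ to $\inf_n r_n>0$, assuming in addition that $\alpha_n>0$ and that the norm is uniformly Gâteaux differentiable. Their argument uses the same three tools together with a lemma of Maingé [8]. That variant is not treated here.

In this paper, we prove Theorem 1.1 with none of these tools (Theorem 3.1). We estimate $\phi(p,y_n)$ instead of $\phi(p,x_n)$. A single application of monotonicity gives

$$\phi(p,y_{n+1})\le(1-\alpha_n)\phi(p,y_n)+\alpha_n\bigl(\phi(p,x)-\phi(y_{n+1},x)\bigr). \tag{1.4}$$

This inequality yields both boundedness and convergence, because the weak cluster points of $\{y_n\}$ are zeros of $T$ and $p$ minimizes $\phi(\cdot,x)$ over those zeros by definition. The argument needs only reflexivity and local uniform convexity in place of uniform convexity. Section 4 records the two applications from [7] in this generality.

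Several ingredients come from earlier work. In a Hilbert space, the recursion satisfied by $\{y_n\}$ is Xu's regularization method [17], whose equivalence with (1.3) is known; see Boikanyo and Moroşanu [3]. A difference of squared distances serves as the error term for Halpern-type iterations in geodesic spaces; see Saejung [14] and Kimura and Kohsaka [6]. The identification of weak cluster points and the treatment of the resulting scalar recursion are standard, and we carry them out as in [7]; see also Xu [16]. The simplification lies in (1.4) and its direct derivation.

## 2. Preliminaries

A Banach space $E$ is *locally uniformly convex* if $e_n\to e$ whenever $e,e_1,e_2,\dots$ are unit vectors with $\|e+e_n\|\to2$. Such a space is strictly convex. Every uniformly convex Banach space is locally uniformly convex and reflexive.

Let $E$ be reflexive, smooth, and strictly convex. We recall the standard facts that give Theorem 1.1 its meaning.

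1. For each $u\in E$, exactly one $Ju\in E^*$ satisfies $\langle u,Ju\rangle=\|u\|^2=\|Ju\|^2$. The *duality mapping* $J:E\to E^*$ is a bijection [15].
2. If $T\subset E\times E^*$ is maximal monotone, then $T^{-1}0$ is closed and convex. For $r>0$ and $w\in E$, exactly one $y\in E$ satisfies $Jw\in Jy+rTy$ [12]. The *resolvent* is given by $J_rw=y$.
3. Put
$$\phi(u,w)=\|u\|^2-2\langle u,Jw\rangle+\|w\|^2. \tag{2.1}$$
On a nonempty closed convex set $C\subset E$, the function $\phi(\cdot,x)$ has exactly one minimizer, the *generalized projection* $P_C(x)$ [1, 5].

Like the norm, $\phi(\cdot,x)$ is weakly lower semicontinuous. Directly from (2.1), we have

$$\phi(u,w)\ge(\|u\|-\|w\|)^2\ge0 \tag{2.2}$$

and, on expanding the right-hand side,

$$2\langle y-u,Jw-Jy\rangle=\phi(u,w)-\phi(y,w)-\phi(u,y) \tag{2.3}$$

for all $u,w,y\in E$.

Our only lemma is the elementary form of [5, Proposition 2] in which one of the two sequences is constant.

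**Lemma 2.1.** *In a smooth and locally uniformly convex Banach space, $\phi(p,u_n)\to0$ implies $u_n\to p$.*

*Proof.* By (2.2), $\|u_n\|\to\|p\|$, so we may assume $p\neq0$. By (2.1), $\langle p,Ju_n\rangle\to\|p\|^2$. For large $n$, testing against the unit functional $Ju_n/\|u_n\|$ gives

$$2\ge\left\|\frac{p}{\|p\|}+\frac{u_n}{\|u_n\|}\right\|\ge\frac{\langle p,Ju_n\rangle}{\|p\|\,\|u_n\|}+1\longrightarrow2. \tag{2.4}$$

Hence $u_n/\|u_n\|\to p/\|p\|$, and so $u_n\to p$. □

## 3. Strong convergence theorem

The following statement contains Theorem 1.1.

**Theorem 3.1.** *Suppose that $E$ is a reflexive, smooth, and locally uniformly convex Banach space and that $T\subset E\times E^*$ is maximal monotone with $T^{-1}0\ne\emptyset$. If $\alpha_n\in[0,1]$ and $r_n>0$ satisfy (1.2), then, for every $x\in E$, the iterates (1.3) converge in norm to $P_{T^{-1}0}(x)$.*

*Proof.* Put $y_n=J_{r_n}x_n$ and $y_n^*=(Jx_n-Jy_n)/r_n\in Ty_n$ for $n\ge1$. With $y_0=x$ and $\alpha_0=1$, we have

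$$Jx_{n+1}=\alpha_nJx+(1-\alpha_n)Jy_n\quad(n\ge0). \tag{3.1}$$

Write $p=P_{T^{-1}0}(x)$, $d=\phi(p,x)$, and $a_n=\phi(p,y_n)$. Since $0\in Tp$, monotonicity, (3.1), and (2.3) give

$$\begin{aligned}
0&\le2\langle y_{n+1}-p,\,Jx_{n+1}-Jy_{n+1}\rangle\\
&=2\alpha_n\langle y_{n+1}-p,\,Jx-Jy_{n+1}\rangle+2(1-\alpha_n)\langle y_{n+1}-p,\,Jy_n-Jy_{n+1}\rangle\\
&=\alpha_n\bigl(d-\phi(y_{n+1},x)\bigr)+(1-\alpha_n)\bigl(a_n-\phi(y_{n+1},y_n)\bigr)-a_{n+1}.
\end{aligned} \tag{3.2}$$

As $\phi\ge0$, it follows that

$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\bigl(d-\phi(y_{n+1},x)\bigr)\quad(n\ge0). \tag{3.3}$$

Starting from $a_0=d$, induction gives $a_n\le d$. Thus $\{y_n\}$ is bounded by (2.2), $\{Jx_n\}$ is bounded by (3.1), and $\|y_n^*\|\to0$ because $r_n\to\infty$.

By reflexivity, choose a subsequence $\{y_{n_i}\}$ that realizes $\liminf_n\phi(y_n,x)$ and has a weak limit $v$. For every $(z,z^*)\in T$,

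$$\langle z-v,z^*\rangle=\lim_{i\to\infty}\langle z-y_{n_i},\,z^*-y_{n_i}^*\rangle\ge0, \tag{3.4}$$

so $0\in Tv$ by maximality. The definition of $p$ and weak lower semicontinuity now give

$$d\le\phi(v,x)\le\liminf_{n\to\infty}\phi(y_n,x). \tag{3.5}$$

Fix $\varepsilon>0$. By (3.3) and (3.5), there is $m$ such that $a_{n+1}-\varepsilon\le(1-\alpha_n)(a_n-\varepsilon)$ for $n\ge m$. Since $a_m\le d$ and $\sum_k\alpha_k=\infty$,

$$a_{n+1}-\varepsilon\le d\prod_{k=m}^n(1-\alpha_k)\longrightarrow0. \tag{3.6}$$

As $\varepsilon$ was arbitrary, $a_n\to0$. Finally, (3.1), the convexity of $\|\cdot\|^2$ on $E^*$, and $\alpha_n\to0$ yield

$$\phi(p,x_{n+1})=\|p\|^2-2\langle p,Jx_{n+1}\rangle+\|Jx_{n+1}\|^2\le\alpha_nd+(1-\alpha_n)a_n\longrightarrow0. \tag{3.7}$$

By Lemma 2.1, $x_n\to p$. □

**Remark 3.2.** The condition $\alpha_n\to0$ was used only in (3.7). If it is dropped and the other hypotheses are kept, we still have $a_n\to0$, and hence $y_n\to p$ by Lemma 2.1. The choice $\alpha_n\equiv1$ then recovers the classical convergence $J_rx\to P_{T^{-1}0}(x)$ as $r\to\infty$; compare Reich [10].

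## 4. Applications

We now deduce [7, Theorems 4.1 and 4.2] in the setting of Theorem 3.1, with the same choices of $T$ as in [7]. Throughout this section, $E$ is reflexive, smooth, and locally uniformly convex, $x_1=x\in E$, and $\alpha_n\in[0,1]$ and $r_n>0$ satisfy (1.2). We begin with convex minimization.

**Theorem 4.1.** *Suppose that $f:E\to(-\infty,\infty]$ is proper, lower semicontinuous, and convex, and that its set $M$ of minimizers is nonempty. Then the iteration*

$$y_n=\operatorname*{arg\,min}_{y\in E}\Bigl\{f(y)+\frac{\phi(y,x_n)}{2r_n}\Bigr\},\qquad x_{n+1}=J^{-1}\bigl(\alpha_nJx+(1-\alpha_n)Jy_n\bigr) \tag{4.1}$$

*is well defined, and $x_n\to P_M(x)$ in norm.*

*Proof.* The subdifferential $T=\partial f$ is maximal monotone [11], and $T^{-1}0=M$. If $y=J_rw$, then $(Jw-Jy)/r\in\partial f(y)$. By (2.3), this means that

$$f(z)+\frac{\phi(z,w)}{2r}\ge f(y)+\frac{\phi(y,w)}{2r}+\frac{\phi(z,y)}{2r}\quad(z\in E). \tag{4.2}$$

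Lemma 2.1, applied to a constant sequence, shows that $\phi(z,y)>0$ for $z\ne y$. So $J_{r_n}x_n$ is the unique minimizer in (4.1), and Theorem 3.1 applies. □

We turn to variational inequalities.

**Theorem 4.2.** *Suppose that $C\subset E$ is nonempty, closed, and convex, that $A:C\to E^*$ is monotone and weak\* continuous on line segments, and that*

$$S=\{v\in C:\langle z-v,Av\rangle\ge0\ \text{ for all } z\in C\}$$

*is nonempty. Then the conditions*

$$\begin{gathered}
y_n\in C,\qquad\langle z-y_n,\,r_nAy_n+Jy_n-Jx_n\rangle\ge0\quad(z\in C),\\
x_{n+1}=J^{-1}\bigl(\alpha_nJx+(1-\alpha_n)Jy_n\bigr)
\end{gathered} \tag{4.3}$$

*determine $\{x_n\}$ uniquely, and $x_n\to P_S(x)$ in norm.*

*Proof.* For $y\in C$, put $Ty=Ay+N_C(y)$, where

$$N_C(y)=\{y^*\in E^*:\langle z-y,y^*\rangle\le0\ \text{ for all } z\in C\},$$

and put $Ty=\emptyset$ for $y\notin C$. This operator is maximal monotone [12], and $T^{-1}0=S$. The first line of (4.3) says exactly that $Jx_n\in Jy_n+r_nTy_n$, that is, $y_n=J_{r_n}x_n$. Theorem 3.1 completes the proof. □
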